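\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled]{algorithm2e}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\emptyset}{\varnothing}
\renewcommand{\epsilon}{\varepsilon}

\title{A Sharp Threshold for the Number of Stages in Learning a Hidden Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden hypergraph with $t$ vertices and at most $s$ edges, each of size at most $\ell$, can be identified by $s\ell\log_2t\,(1+o(1))$ adaptive edge-detecting queries, and this is the information theory bound. We determine how many stages of parallel queries a deterministic algorithm needs to approach the bound in the worst case. Fix $\ell\ge2$ and $\epsilon>0$, let first $t\to\infty$ and then $s\to\infty$, and put $r^*=\frac{\ell-1}{2}\cdot\frac{\ln s}{\ln\ln s}$. With $(1+\epsilon)r^*$ stages, $s\ell\log_2t\,(1+o(1))$ queries suffice. With $(1-\epsilon)r^*$ stages, every algorithm exceeds the bound by an unbounded factor. We find the asymptotics of the logarithm of this factor for any number of stages that tends to infinity and is at most $(1-\epsilon)r^*$.
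\end{abstract}

\section{Introduction}

\subsection{Notations and Definitions}
We write $[n]=\{1,\dots,n\}$. All hypergraphs $H=(V,E)$ have the vertex set $V=[t]$ and nonempty edges. For $S\subseteq V$, the answer to the \textit{edge-detecting query} $S$ is $Q(S)=1$ if $S$ includes an edge of $H$, and $Q(S)=0$ otherwise. The query is called positive or negative accordingly.

An edge that includes another edge has no influence on the answers. We therefore let $\F(t,s,\ell)$ be the family of hypergraphs with at most $s$ edges, each of size at most $\ell$, in which no edge includes another. A \textit{transversal} of a family of sets is a set that meets each of them. The word ``minimal'' always refers to inclusion.

\subsection{Statement of the problem}
An \textit{$r$-stage algorithm} asks its queries in at most $r$ batches, and each batch may depend on the answers to the earlier ones. Our algorithms are deterministic and must identify every $H\in\F(t,s,\ell)$. Let $N^r(t,s,\ell)$ be the least worst-case number of queries of such an algorithm, and define the \textit{rate}
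$$
R^r(s,\ell)=\limsup_{t\to\infty}\frac{\log_2t}{N^r(t,s,\ell)}.
$$
Counting the hypergraphs with $s$ disjoint edges of size $\ell$ gives the information theory bound
\begin{equation}\label{count}
R^r(s,\ell)\le\frac1{s\ell}.
\end{equation}
D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} attained this bound in two ways. Their first algorithm is always correct, but its number of stages grows with $t$. Their second one has two stages, but identifies only almost all hypergraphs. We ask how many stages are needed to approach the bound when all hypergraphs must be identified.

For fixed $\ell\ge2$ and $s\to\infty$, the answer is a sharp threshold at
\begin{equation}\label{rstar}
r^*=\frac{\ell-1}{2}\cdot\frac{\ln s}{\ln\ln s}.
\end{equation}
The normalized rate $s\ell R^r(s,\ell)$ tends to $0$ if $r\le(1-\epsilon)r^*$, and to $1$ if $r\ge(1+\epsilon)r^*$. Thus, to first order, coming within any constant factor of the bound takes as many stages as coming within a factor $1+o(1)$.

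Sect.~\ref{prev} reviews earlier work and introduces the codes that we use. Sect.~\ref{main} contains a lower bound on the number of queries and an algorithm, both with explicit dependence on the parameters. In Sect.~\ref{thr} we combine them to obtain the threshold and the rate below it.

\section{Previous Results}\label{prev}

The case $\ell=1$ is group testing. Here two stages already give a rate of order $1/s$ \cite{DGV}. The rate $1/s$ itself was reached for $s=2$ with four stages in \cite{DVPS2} and with two stages in \cite{V1}, and for $s=3$ with five stages in \cite{V2}.

For graphs, Abasi and Bshouty \cite{AB} proved that two deterministic stages require $\Omega((s^2/\log s)\log t)$ queries and that $O(s^2\log t)$ queries suffice. They asked whether a constant number of deterministic stages can achieve $O(s\log t)$ queries, as randomized algorithms do \cite{AC08,AB}. Theorem~1 below gives a negative answer.

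For general $\ell$, one-stage algorithms are essentially cover-free codes, and for fixed $\ell$ their rate is $s^{-\ell-1}$ up to a factor $O(\log s)$; see \cite{DVMT,DVPS}. With unrestricted adaptivity, the rate $1/(2s\ell)$ follows from \cite{ABM}, and the rate $1/(s\ell)$ was obtained in \cite{DVPS}. Angluin and Chen \cite{AC06} gave randomized algorithms with few stages for uniform hypergraphs.

Several ingredients of our proofs have predecessors. Cliques that prevent vertices from being tested together occur in the lower bound of \cite{AC06}, and stars with hidden leaves occur in those of \cite{AB}. Round lower bounds that force an algorithm to divide its queries among many subproblems appear, for other problems, in \cite{ACK}. Searching for new vertices with the help of subsets of known vertices is the basis of \cite{ABM,DVPS}. Treating about $\sqrt s$ vertices of high degree separately is an idea from \cite{AC08,AB}.

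\subsection{Pooling Codes}
We need a variant of the list-decoding designs of two-stage group testing \cite{DGV}. As usual, it is obtained by random coding.

\textbf{Definition 1.}\quad Let $\A$ and $W$ be finite sets, and let $i\in[\ell]$, $B\ge1$ and $1\le\gamma\le w$ be integers. Put $n=6\ell wB$. A sequence of pairs $(Y_\nu,Z_\nu)$, $\nu\in[n]$, with $Y_\nu\subseteq\A$ and $Z_\nu\subseteq W$, is a \textit{pooling code} if it has the following properties.
\begin{itemize}
\item[(a)] Each element of $\A$ lies in at least $0.9n/\gamma$ and at most $2n/\gamma$ of the sets $Y_\nu$. Any two elements lie together in at most $2n/\gamma^2$ of them. If $\gamma=1$, then $Y_\nu=\A$ for all $\nu$.
\item[(b)] For each $A\in\A$ and each $i$-subset $\tau$ of $W$, at most $2n/w$ indices $\nu$ satisfy $A\in Y_\nu$ and $\tau\subseteq Z_\nu$.
\item[(c)] For each $I\subseteq[n]$ with $|I|\ge n/(3\gamma)$, the $i$-subsets of $W$ that are included in no $Z_\nu$, $\nu\in I$, have a transversal of size less than $6\ell w$.
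\end{itemize}

\textbf{Lemma 1.}\quad\textit{Fix $\ell,i,\gamma,w$ and a constant $c\ge1$. For all large $B$, a pooling code exists whenever $|\A|\le c$ and $|W|\le c\,2^B$.}

\textbf{Proof of Lemma 1.}
Put each element of $\A$ into $Y_\nu$ with probability $1/\gamma$, and each element of $W$ into $Z_\nu$ with probability $(\gamma/w)^{1/i}$, all independently. By the law of large numbers, (a) holds with probability tending to $1$.

The count in (b) is binomial with mean $6\ell B$. By the Chernoff bound it exceeds twice its mean with probability at most $e^{-2\ell B}$. There are only $O(2^{\ell B})$ pairs $(A,\tau)$.

For (c), put $D=6w$ and fix $I$ and $D$ disjoint $i$-sets. The probability that none of these sets is included in any $Z_\nu$, $\nu\in I$, is
$$
(1-\gamma/w)^{D|I|}\le e^{-2\ell DB}.
$$
The number of choices is at most $2^n(c\,2^B)^{\ell D}=O(2^{2\ell DB})$. So, with probability tending to $1$, any family of disjoint sets as in (c) has fewer than $D$ members. The union of a maximal such family is the required transversal. \qed

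\section{Multistage Learning a Hidden Hypergraph}\label{main}

We begin with the lower bound.

\textbf{Theorem 1.}\quad\textit{Let $\ell\ge2$, $r\ge1$ and $g\ge2$ be integers with $\ell\,g^{2\lceil r/(\ell-1)\rceil}\le s$. Then for all large $t$}
$$
N^r(t,s,\ell)>\frac{gs}{8r}\log_2t .
$$

\textbf{Proof of Theorem 1.}

Put $q=\lceil r/(\ell-1)\rceil$ and $h=g^q$. Suppose that an $r$-stage algorithm never asks more than $N\le gs\log_2t/(8r)$ queries. Append empty stages to get $(\ell-1)q$ stages, and divide them into $\ell-1$ phases of $q$ stages each.

An adversary gradually builds a set $E$ of edges and answers each stage according to the current $E$. It keeps a collection of subsets of $V$ called \textit{hubs}. Each hub $A$ has a \textit{free set} $W_A\subseteq V$ with the following property:
\begin{itemize}
\item[($*$)] every query that includes $A$ and has been answered $0$ is disjoint from $W_A$.
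\end{itemize}
Initially $E$ is empty, the only hub is $\emptyset$, and its free set is $V$. Every new edge will include a set $A\cup\{v\}$ with $v\in W_A$, so by ($*$) it contradicts no earlier answer. After each of the two operations below, the vertices that occur in edges of $E$ are deleted from all free sets.

\textit{Start of a phase.} There is exactly one hub $A$. The adversary chooses $X\subseteq W_A$ with $|X|=h$ and adds the edges $A\cup\{x,x'\}$ for all distinct $x,x'\in X$. It replaces $A$ by the $h$ hubs $A\cup\{x\}$, $x\in X$, each of which inherits $W_A$. From now on, a query that includes two hubs is positive.

\textit{A stage with $N'$ queries.} Call a query \textit{private} to a hub if it includes this hub and no other. The adversary keeps the fraction $1/g$ of the hubs that have the fewest private queries, and discards the rest. The kept hubs have at most $N'/g$ private queries in total.

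Let $A$ be a kept hub with $n$ private queries, and put $k=\lfloor2rn/\log_2t\rfloor+1$. Classify the ordered $k$-tuples of elements of $W_A$, repetitions allowed, by the set of private queries that they meet. Some class has at least $|W_A|^k2^{-n}$ tuples. Let $W'$ be the set of all entries of the tuples in this class. Then
$$
|W'|\ge|W_A|\,2^{-n/k}\ge|W_A|\,t^{-1/(2r)}.
$$
The adversary picks a tuple from the class, adds the edges $A\cup\{v\}$ for its entries $v$, which we call \textit{leaves}, and replaces $W_A$ by $W'$. When all kept hubs have been treated, it answers the queries.

A negative query of this stage that includes $A$ is private to $A$ and avoids the chosen tuple. Hence it avoids every tuple of the class, and ($*$) is preserved. After $q$ stages one hub is left.

In phase $a$ the hubs have size $a$ and the new edges have size $a+1\le\ell$. The total number of edges is at most
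\begin{align*}
&(\ell-1)\left(\binom h2+h-1\right)+\frac{2rN}{g\log_2t}\\
&\qquad\le\frac34(\ell-1)h^2+\frac s4\le s-3 .
\end{align*}
The passage to $W'$ shrinks a free set only in the at most $r$ nonempty stages. So all free sets have at least $\sqrt t-s\ell$ elements, and the construction is possible for large $t$.

Let $A$ be the last hub and let $v\in W_A$. Each edge of $E$ contains either a leaf or two vertices of one of the sets $X$. The set $A\cup\{v\}$ contains neither, so it includes no edge of $E$. By ($*$), both $E$ and $E\cup\{A\cup\{v\}\}$ agree with all the answers, although they differ on the query $A\cup\{v\}$. Their minimal edges form two members of $\F(t,s,\ell)$ that the algorithm does not distinguish. \qed

\medskip
Our main result is an algorithm that matches this adversary.

\textbf{Theorem 2.}\quad\textit{There is an absolute constant $C$ with the following property. Let $s,\ell,M\ge1$ and $K\ge4$ be integers. For all large $t$, there is an algorithm that identifies every $H\in\F(t,s,\ell)$ in at most}
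\begin{equation}\label{stages}
\frac{\ell-1}2\log_Ks+16\ell^2M
\end{equation}
\textit{stages, with at most}
\begin{equation}\label{queries}
\left(1+C\ell^3\frac KM\right)s\ell\log_2t+O(1)
\end{equation}
\textit{queries. The term $O(1)$ depends on $s,\ell,K,M$, but not on $t$.}

The algorithm exposes the vertices of each edge one after another, and pays about $\log_2t$ queries per vertex for reading its address in $M$ blocks. When the reading of a block misses some edges, a search repairs the omission. The number of missed edges is unknown, so the size of the search, called its weight, is multiplied by $K$ after each failure.

Two facts make this efficient. An edge accounts for only $O(\ell)$ omissions over all $M$ blocks, so the searches cost a fraction $O(\ell^3K/M)$ of the reading. Also, weights are handed down with a loss of only about $\sqrt s$ per exposed vertex, so failures take about $\frac12\log_Ks$ stages per vertex.

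\textbf{Proof of Theorem 2.}

Put $B=\lceil(\log_2t)/M\rceil$. Give the vertices distinct binary addresses, each consisting of $M$ blocks of $B$ bits. Let $G$ be the least power of $K$ with $G^2\ge64Ks$. A quantity is \textit{bounded} if it does not exceed a function of $s,\ell,K,M$.

We describe the schedule (Alg.~\ref{AlgMain}), then the jobs that it runs in parallel (Alg.~\ref{AlgJob}). After two lemmas on jobs, we count the stages and the queries.

\begin{algorithm}[t]
\KwData{the vertex set $V$ of $H\in\F(t,s,\ell)$}
\KwResult{the edges of $H$}
$F:=\emptyset$\;
\For{each stage}{
\If{the stage is odd}{
retire the finished jobs and add their outputs to $F$\;
ask $A$ and $A\cup(V\setminus F)$ for all $A\subseteq F$\;
}
in parallel, make one step of every running job\;
\If{the stage is odd}{
launch the minimal open sets that include no busy stem\;
\lIf{no stem is busy}{return the minimal positive subsets of $F$}
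}
}
\caption{The schedule}\label{AlgMain}
\end{algorithm}

\smallskip
\textit{1) The schedule.}
The algorithm keeps a growing set $F\subseteq V$, initially empty. It may contain vertices that lie in no edge. Call $A\subseteq F$ \textit{open} if
$$
Q(A)=0\quad\text{and}\quad Q(A\cup(V\setminus F))=1 .
$$
If an edge $e$ is not included in $F$, then $e\cap F$ is open, because no edge includes another. So when there is no open set, all edges lie in $F$.

For a minimal open set $A$, let $E(A)$ be the nonempty set of edges included in $A\cup(V\setminus F)$. By minimality,
\begin{equation}\label{stem}
e\cap F=A\ne e\quad\text{for all }e\in E(A).
\end{equation}
In particular, $|A|\le\ell-1$.

Minimal open sets are \textit{launched}, that is, assigned to jobs, and are then called \textit{stems}. For a stem $A$, the set $E(A)$ always refers to the moment of its launch. A job ends by outputting a subset of $V$ that meets $e\setminus A$ for each of its stems $A$ and each $e\in E(A)$. A stem is \textit{busy} from its launch until the job holding it is retired.

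Every odd stage is a \textit{control stage}. Just before it, the finished jobs are \textit{retired} and their outputs are added to $F$. During it, we ask $A$ and $A\cup(V\setminus F)$ for all $A\subseteq F$, while the running jobs continue. Just after it, we launch every minimal open set that includes no busy stem. If no stem is busy after that, then there is no open set, and the answers just received determine $H$.

\textbf{Lemma 2.}\quad\textit{(i) The sum of $|E(A)|$ over all stems is at most $s\ell$. In particular, there are at most $s\ell$ stems.}

\textit{(ii) A stem launched after a control stage other than the first strictly includes a stem retired just before that stage.}

\textbf{Proof of Lemma 2.}
(i) Let an edge $e$ belong to two stems $A$ and $A'$. By (\ref{stem}) they were launched at different times, say $A$ first, and $A\subseteq A'$. Hence $A$ was retired before $A'$ was launched, and its job put a vertex of $e\setminus A$ into $F$. Thus $|A'|>|A|$, and $e$ belongs to at most $\ell$ stems.

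(ii) Let $A$ be the new stem, let $e\in E(A)$, and let $F^-$ be the value of $F$ at the preceding control stage. The set $e\cap F^-\subseteq A$ was open at that time. It included a minimal open set, which either was launched or included a busy stem. So $A$ includes a stem $A'$ that was busy after that stage. Since $A$ is launched now, $A'$ has just been retired. If $A'=A$, then $e$ belonged to $A'$, and a vertex of $e\setminus A$ would now lie in $F$, contrary to (\ref{stem}). \qed

\smallskip
For each new stem we choose one stem as in (ii) and call it the \textit{parent}.

A job holds a set $\A$ of stems launched at the same time, and has a \textit{weight} $w$, which is a power of $K$. A \textit{single} job has one stem, and for it we put $\gamma=1$. The stems of a \textit{pooled} job have the form $A'\cup\{v\}$ with a common $A'$, and for it we put $\gamma=G$. Jobs are formed by the following rules.
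\begin{itemize}
\item[(R1)] The first stem, $\emptyset$, forms a single job. Its weight is the largest power of $K$ not exceeding $s$.
\item[(R2)] Let a single job with stem $A'$ and weight $w$ be retired. The new stems of size $|A'|+1$ with parent $A'$ form one pooled job of weight $w$.
\item[(R3)] Every other new stem forms a single job of weight $1$.
\item[(R4)] Whenever a pooled job has weight less than $G$, it is at once replaced by single jobs of weight $1$, one per stem. Each continues from a copy of its current state.
\end{itemize}
Thus $w\ge\gamma$ for every running job.

\begin{algorithm}[t]
\KwData{stems $\A$, region $U$, weight $w$}
\KwResult{a transversal of the sets $e\setminus A$, $e\in E(A)$, for the stems $A$ that remain in $\A$}
$\PP:=\{U\}$, with $U$ live\;
\For{pass $j=1,\dots,M$}{
survey: find the boxes of all stems\;
reading: select at most one cell per box, forming $T$\;
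\For{round $i=1,\dots,\ell$}{
check whether some edge is missed\;
\If{so}{
\lWhile{a trial fails}{$w:=Kw$}
add the transversals of the good stems to $T$\;
$w:=\max\{1,w/K\}$\;
move the bad stems to single jobs\;
apply (R4)\;
}
}
make the cells of $T$ live, and freeze the remainders\;
}
output the union of the live parts\;
\caption{A job}\label{AlgJob}
\end{algorithm}

\smallskip
\textit{2) A job.}
The \textit{region} of a job is $U=V\setminus F$, with $F$ taken at the launch of its stems. An \textit{edge of the job} is a member of $E(A)$ for some $A\in\A$. The job maintains a partition $\PP$ of $U$ into \textit{live} and \textit{frozen} parts, initially the one live part $U$. It makes $M$ \textit{passes}, and after $j$ passes the following will hold:
\begin{itemize}
\item the vertices of a live part agree in their first $j$ blocks;
\item every edge of the job meets a live part.
\end{itemize}
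After $M$ passes the live parts are singletons, and their union is the output.

In pass $j$, split each live part according to block $j$ of the address, and call the nonempty pieces \textit{cells}. For an edge $e$ of the job we define three objects:
\begin{itemize}
\item its \textit{image} is the set of parts of $\PP$ that meet $e$;
\item its \textit{fine image} is the set of frozen parts and cells that meet $e$;
\item its \textit{trace} is the set of cells that meet $e$.
\end{itemize}
The trace is nonempty. The pass builds a set $T$ of cells, initially empty. An edge is \textit{missed} if its trace is disjoint from $T$. At the end of the pass no edge will be missed. The cells of $T$ then become the live parts, and the remainder of each old live part, if nonempty, becomes a new frozen part.

A pass consists of a survey, a reading and $\ell$ rounds.

\textit{Survey (one stage).} For all $A\in\A$ and $\beta\subseteq\PP$, ask $A\cup\bigcup\beta$. The minimal $\beta$ giving a positive answer are the \textit{boxes} of $A$. They are exactly the minimal images of the edges of $E(A)$, so there are at most $|E(A)|$ of them.

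\textit{Reading (one stage).} For each stem $A$ and each of its boxes $\beta$, choose a live part $P\in\beta$. For $b\in[B]$, let $P_b$ consist of the vertices of $P$ whose $b$-th bit in block $j$ is $1$. Ask the $B$ queries
$$
A\cup\bigcup(\beta\setminus\{P\})\cup P_b .
$$
If the answers spell the value of block $j$ on a cell of $P$, put this cell into $T$.

Call a box $\beta$ of $A$ \textit{simple} if all edges of $E(A)$ with image $\beta$ have the same fine image, and this fine image has size $|\beta|$. Every edge included in $A\cup\bigcup\beta$ has image exactly $\beta$. If $\beta$ is simple, all these edges meet $P$ within one common cell, and the reading finds that cell. Hence no edge whose image is a simple box is missed afterwards.

\textit{Round $i$, for $i=1,\dots,\ell$.} At the start of the round, the trace of every missed edge has size at least $i$. The round begins with a one-stage \textit{check}, which asks $A\cup(U\setminus\bigcup T)$ for all $A\in\A$. If all answers are $0$, no edge is missed and the round is over. Otherwise the job makes one-stage \textit{trials} until one succeeds.

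For a trial, let $W$ be the set of cells not in $T$, and let $O$ be the union of the frozen parts. Take a pooling code for $\A,W,i,\gamma,w$, and ask the $n=6\ell wB$ queries
\begin{equation}\label{trial}
\bigcup Y_\nu\;\cup\;O\;\cup\;\bigcup Z_\nu,\qquad\nu\in[n].
\end{equation}
For $A\in\A$, let $I_A$ be the set of $\nu$ such that $A\in Y_\nu$ and query $\nu$ is negative. The stem $A$ is \textit{good} if $|I_A|\ge n/(3\gamma)$, and \textit{bad} otherwise. The trial \textit{fails} if at least $\gamma$ stems are bad, and then $w$ is replaced by $Kw$. Otherwise it \textit{succeeds}, and we do the following in order.
\begin{itemize}
\item For each good stem $A$, add to $T$ the transversal given by property (c) for $I=I_A$.
\item Replace $w$ by $\max\{1,w/K\}$.
\item Remove each bad stem from the job. It becomes a single job of weight $\max\{1,w/G\}$, which receives a copy of the current state and starts round $i$ again.
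\end{itemize}
The last step concerns only pooled jobs, so it happens at most once to each stem. A job left without stems disappears.

Let $A$ be good, and let $e\in E(A)$ be missed during the trial. Its trace is included in no $Z_\nu$ with $\nu\in I_A$, since query $\nu$ would then include $e$. So if the trace has size $i$, it meets the transversal. After the round, therefore, all missed edges of the remaining stems have traces of size at least $i+1$. After round $\ell$ no edge is missed, as required.

\smallskip
\textit{3) Failures and missed edges.}
Let $x_j(A)$ be the number of minimal sets among the traces of the edges of $E(A)$ that are missed just after the reading in pass $j$. The \textit{load} of a round in pass $j$ is
$$
x=\sum_{A\in\A}x_j(A)\le s,
$$
where $\A$ is the set of stems that take part in the round.

\textbf{Lemma 3.}\quad\textit{A trial of weight $w\ge64x$ succeeds.}

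\textbf{Proof of Lemma 3.}
Suppose that query $\nu$ in (\ref{trial}) includes an edge $e$ of $H$. There are two possibilities.

First, the job may be pooled, and $e$ may contain two vertices $v,v'$ such that the stems $A'\cup\{v\}$ and $A'\cup\{v'\}$ both lie in $Y_\nu$. By (a), at most $s\cdot2n/G^2\le n/32$ queries are of this kind.

Otherwise $e\subseteq A\cup U$ for some $A\in\A$. Then $e\in E(A)$, and $A\in Y_\nu$ by (\ref{stem}), or by (a) if the job is single. The trace of $e$ is included in $Z_\nu$, so $e$ is missed. Its trace includes one of the minimal traces counted by $x_j(A)$. That trace is also disjoint from $T$, and so has at least $i$ elements. Fix an $i$-subset of each such trace and apply (b). At most $x\cdot2n/w\le n/32$ queries are of this kind.

Hence at most $n/16$ queries are positive. Suppose that $\mathcal B$ is a set of $\gamma$ bad stems, and put $y_\nu=|Y_\nu\cap\mathcal B|$. By (a), each bad stem lies in $Y_\nu$ for more than $n/(2\gamma)$ positive queries $\nu$. Also by (a),
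$$
\sum_{\nu\in[n]}y_\nu^2\le\gamma\cdot\frac{2n}\gamma+\gamma^2\cdot\frac{2n}{\gamma^2}=4n .
$$
The Cauchy--Schwarz inequality now gives
$$
\frac n2<\sum_{\nu\text{ positive}}y_\nu\le\sqrt{\frac n{16}\cdot4n}=\frac n2,
$$
which is impossible. \qed

\smallskip
Only a failure can raise a weight above its inherited or initial value. Thus all weights satisfy
\begin{equation}\label{wmax}
w\le64Ks\le G^2,
\end{equation}
and every round ends. A job has at most $s$ stems, so each pass puts a bounded number of cells into $T$. Consequently $|\PP|$ is bounded, and $|W|\le c\,2^B$ with $c$ bounded. By Lemma~1 the required codes exist for large $t$. The outputs of the jobs have bounded size, and by Lemma~2(i) so has $F$.

The next lemma shows that the reading misses few edges in total, in the sense measured by $x_j$.

\textbf{Lemma 4.}\quad\textit{For every stem $A$,}
$$
\sum_{j=1}^Mx_j(A)\le10\ell\,|E(A)| .
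$$

\textbf{Proof of Lemma 4.}
We consider only edges of $E(A)$, and follow $A$ through the jobs that hold it. Let $b_j$ be the number of minimal images at the start of pass $j$, and let $b_{M+1}$ be their number at the end of pass $M$. Let $f_j$ be the number of minimal fine images in pass $j$, and $\sigma_j$ the number of simple boxes.

Call an edge \textit{disturbed} in pass $j$ if its fine image is larger than its image, or if one of its vertices moves to a frozen part at the end of the pass. Let $d_j$ be the number of disturbed edges. Each vertex is frozen at most once. If an edge is disturbed and none of its vertices is frozen in that pass, then its image grows. The size of an image never decreases and is at most $\ell$. Hence
\begin{equation}\label{dist}
\sum_jd_j\le2\ell\,|E(A)| .
\end{equation}

We prove three inequalities. The first is
\begin{equation}\label{i1}
b_{j+1}\ge f_j-d_j .
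\end{equation}
At least $f_j-d_j$ minimal fine images belong to undisturbed edges. Such a fine image $\varphi$ consists of parts of the new partition, so it is also a new image. Any edge whose new image is included in $\varphi$ has its fine image included in $\varphi$, and hence equal to $\varphi$. So $\varphi$ is a minimal new image, which proves (\ref{i1}).

The second is
\begin{equation}\label{i2}
f_j\ge\sigma_j+2(b_j-\sigma_j-d_j).
\end{equation}
If an edge has a box $\beta$ as its image and has a fine image of size $|\beta|$, then this fine image is minimal. Indeed, an edge with a smaller fine image inside it would have an image strictly included in $\beta$. Each simple box thus gives one minimal fine image. At least $b_j-\sigma_j-d_j$ boxes are neither simple nor the image of a disturbed edge, and each of them gives at least two. Different boxes give different fine images, which proves (\ref{i2}).

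The third is
\begin{equation}\label{i3}
x_j(A)\le f_j-\sigma_j .
\end{equation}
Let $\tau$ be a trace counted by $x_j(A)$. Take an edge with trace $\tau$, and then an edge $e$ whose fine image is minimal and is included in that of the first edge. The trace of $e$ is included in $\tau$, so $e$ is missed and its trace equals $\tau$. A fine image determines the trace, so different traces $\tau$ give different minimal fine images. None of these comes from a simple box, since the edges of simple boxes are not missed. This proves (\ref{i3}).

Combining (\ref{i3}), (\ref{i2}) and (\ref{i1}), we get
$$
x_j(A)\le2(f_j-b_j)+2d_j\le2(b_{j+1}-b_j)+4d_j .
$$
Sum over $j$, and use (\ref{dist}) and $b_{M+1}\le|E(A)|$. \qed

\smallskip
\textit{4) The number of stages.}
The \textit{level} of a single job is the size of its stem. The level of a pooled job is the size of its stems minus one. Define the \textit{height} of a job as
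$$
\Phi=\log_Kw+(\text{level})\cdot\log_KG .
$$
Take a stem that is retired last, its parent, the parent of the parent, and so on back to $\emptyset$. By Lemma~2(ii) this chain has at most $\ell$ stems, and each is launched at the control stage at which its parent is retired. Follow the chain forward in time and observe the height of the job that holds the current stem.

A failure raises $\Phi$ by $1$. The replacement of $w$ after a success lowers $\Phi$ by at most $1$. No change of job lowers $\Phi$:
\begin{itemize}
\item under (R2), the weight and the level are unchanged;
\item under (R4), and when a bad stem leaves its job, the level grows by $1$ and the weight drops by a factor of at most $G$;
\item under (R3), the level grows by at least $2$, and by (\ref{wmax}) the weight drops by a factor of at most $G^2$.
\end{itemize}
Initially $\Phi>\log_Ks-1$. At all times
$$
\Phi\le\log_K(64Ks)+(\ell-1)\log_KG .
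$$
Since $K\ge4$, we have $\log_K(64K)\le4$ and $\log_KG\le\frac12\log_Ks+3$. So the net growth of $\Phi$ is at most $\frac{\ell-1}2\log_Ks+5\ell$.

A stem takes part in at most $\ell M+1$ rounds. The number of failures along the chain is therefore at most
$$
\frac{\ell-1}2\log_Ks+5\ell+\ell(\ell M+1).
$$
Apart from failures, a stem spends $2M$ stages on surveys and readings, and at most $2(\ell M+1)$ stages on checks and successes. At most two more stages pass until the end of the control stage at which it is retired. Adding these for $\ell$ stems, together with the first control stage, gives at most (\ref{stages}).

\smallskip
\textit{5) The number of queries.}
The numbers of stages, stems, parts and elements of $F$ are all bounded. So the control stages, surveys and checks use a bounded number of queries in total.

A stem $A$ has $M$ readings, each with at most $|E(A)|B$ queries. By Lemma~2(i), all readings together use at most
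\begin{equation}\label{read}
s\ell MB\le s\ell\log_2t+O(1)
\end{equation}
queries.

It remains to bound the total weight of the trials. Let $\Lambda$ be the sum of the loads of all rounds. A stem takes part in at most $\ell+1$ rounds of each pass, so Lemmas~2(i) and~4 give
$$
\Lambda\le(\ell+1)\cdot10\ell\cdot s\ell\le20\ell^3s .
$$
Within a round the weights of the failures form a geometric progression, and by Lemma~3 each is less than $64$ times the load. Hence the total weight $\Sigma_0$ of the failures is at most $128\Lambda$. A round has a trial only if its load is positive, so there are at most $\Lambda$ successes of weight $1$.

Let $\Sigma_1$ be the total weight of the other successes, which have $w\ge K$. Consider the sum $\Omega$ of the weights of all jobs that are not yet retired. It starts at a value of at most $s$ and is never negative. It changes as follows.
\begin{itemize}
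\item A failure of weight $w$ increases $\Omega$ by less than $Kw$.
\item After a success of weight $w\ge K$ with $u<G$ bad stems, the resulting jobs have total weight at most
$$
\frac wK+u\cdot\frac w{KG}+u\le\frac w2+u .
$$
\item A retirement, together with (R2), does not increase $\Omega$.
\item Rules (R3) and (R4) increase $\Omega$ by at most $1$ for each single job that they create.
\end{itemize}
Each stem becomes a single job at most once. So the terms $u$ and the contributions of (R3) and (R4) add up to at most $s\ell$. It follows that
$$
\tfrac12\Sigma_1\le s+s\ell+K\Sigma_0 .
$$
The total weight of all trials is thus at most $\Sigma_0+\Lambda+\Sigma_1\le6000K\ell^3s$. A trial of weight $w$ has $6\ell wB$ queries, and $B\le(\log_2t)/M+1$. Together with (\ref{read}), this proves (\ref{queries}) with $C=36000$. \qed

\section{The Threshold}\label{thr}

We now let $s$ grow. The limit $t\to\infty$ has already been taken in the definition of the rate. Recall $r^*$ from (\ref{rstar}).

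\textbf{Theorem 3.}\quad\textit{Fix $\ell\ge2$. Let $s\to\infty$, and let $r=r(s)$ be a positive integer.}
\begin{itemize}
\item[(i)] \textit{If $r/r^*\to\lambda\in(1,\infty]$, then}
$$
R^r(s,\ell)=\frac{1-o(1)}{s\ell}.
$$
\item[(ii)] \textit{If $r/r^*\to\lambda\in(0,1]$, then}
$$
R^r(s,\ell)=\frac{(\ln s)^{1-1/\lambda+o(1)}}{s\ell}.
$$
\item[(iii)] \textit{If $r\to\infty$ and $r/r^*\to0$, then}
$$
R^r(s,\ell)=\frac1{s\ell}\,s^{-(1+o(1))\frac{\ell-1}{2r}}.
$$
\end{itemize}
\textit{In particular, for each fixed $c\in(0,1)$, the least $r$ with $R^r(s,\ell)\ge c/(s\ell)$ is $(1+o(1))\,r^*$.}

\textbf{Proof of Theorem 3.}

The rate is nondecreasing in $r$, so in (i) we may assume that $\lambda$ is finite. In all cases, then, $r\to\infty$ and
$$
\kappa=\frac{(\ell-1)\ln s}{2r}=\frac{r^*}r\ln\ln s\to\infty .
$$
Apply Theorem~1 with
$$
g=\left\lfloor(s/\ell)^{1/(2\lceil r/(\ell-1)\rceil)}\right\rfloor,
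$$
and Theorem~2 with
$$
M=\left\lfloor\frac r{\ln r}\right\rfloor,\qquad K=\left\lceil s^{\frac{\ell-1}{2(r-16\ell^2M)}}\right\rceil .
$$
Both $\ln g$ and $\ln K$ equal $(1+o(1))\kappa$. Thus $g\ge2$ and $K\ge4$ for large $s$, and the choice of $K$ makes (\ref{stages}) at most $r$. We obtain
\begin{equation}\label{both}
\frac1{1+C\ell^3K/M}\le s\ell R^r(s,\ell)\le\frac{8\ell r}g .
\end{equation}

In cases (i) and (ii), $r$ and $M$ equal $(\ln s)^{1+o(1)}$, while $g$ and $K$ equal $(\ln s)^{1/\lambda+o(1)}$. If $\lambda>1$, then $K/M\to0$, and (i) follows from (\ref{both}) and (\ref{count}). If $\lambda\le1$, both sides of (\ref{both}) equal $(\ln s)^{1-1/\lambda+o(1)}$, which is (ii).

In case (iii), $\ln r=o(\kappa)$, so both sides of (\ref{both}) equal $e^{-(1+o(1))\kappa}$.

The last statement follows from (i), from (ii) with $\lambda<1$, and from monotonicity in $r$. \qed

\smallskip
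For $\ell=2$ the adversary of Theorem~1 uses only edges of size two. The threshold $\ln s/(2\ln\ln s)$ therefore holds for simple graphs as well. In particular, it is the number of stages that a deterministic algorithm needs for the $O(s\log t)$ queries asked about in \cite{AB}.

Theorem~3 concerns the limit $s\to\infty$. It does not assert the exact equality $R^r(s,\ell)=1/(s\ell)$ for a fixed $s$. The codes of Lemma~1 are not explicit, and we have made no attempt to reduce the term $O(1)$ in Theorem~2.

\end{document}
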